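# Retrospective test sets for score based assessment of Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model scored on the data used to fit it appears better than it is. Information criteria correct for this on average, while a held-out test set avoids the problem by assessing a model fitted to less data. We show that a test set can instead be chosen *after* a parameter has been drawn from the full posterior. An explicit rule selects $k$ of the training observations so that, in total variation, they are close to a fresh sample from the true distribution, independent of the draw. The model may be misspecified, singular, multimodal and of any dimension, and the rule does not depend on the user's score. We require only that single observations have small influence and that the model is not 'catching up' rapidly, and the second requirement holds at most sample sizes. The proof rests on a time reversal property of Bayesian learning: the expected effect of adding observations agrees with the average effect of deleting them. For a log likelihood bounded by $\beta$ and $n^{-1/3}\le\beta\le n^{-1/5}$, the test set has the optimal size, of order $\sqrt{n/\beta}$. The associated information criterion attains the minimax error $(\beta/n)^{1/4}$, whereas leave-one-out cross-validation can have error of order $\beta$ throughout.

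**Keywords:** Scoring rules, Bayesian model selection, Information criteria, Cross-validation, Misspecification, Catch up effect

## 1 Introduction

An analyst who releases a large Bayesian model rarely knows how it will be judged. One client may need a tail quantile and another a particular conditional distribution, and neither will believe the model to be true. Underhill and Smith (2016) argue that each client should be able to use the stored posterior to estimate how the fitted model will perform under her own scoring rule. Their Bayesian posterior score information criterion (BPSIC) subtracts an asymptotic bias term from the in-sample score. They identify big models as a natural application and ask how such criteria relate to cross-validation.

In a big misspecified model, however, the posterior need not resemble a normal distribution. It may move between well separated modes as data arrive. A correction which is right on average can then be wrong for the posterior actually obtained, by as much as the bias it was meant to remove. We shall see that leave-one-out cross-validation has the same defect.

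A test set independent of the fit would serve every client at once. This paper shows that, under weak conditions, the training data already contain one. Given a posterior draw, we select a subset of observations with probability proportional to the density of that draw under a posterior which omits the subset. Suppose that one observation changes the log posterior by about $\tau$. A subset chosen uniformly at random can be recognised as training data once its size is much larger than $\tau^{-2}$, and a smaller subset has sampling error at least comparable to the bias. Our subsets remain indistinguishable from fresh data well beyond this size.

Section 2 sets out the problem and reviews earlier work. Section 3 gives the selection rule, the main theorem and the resulting criterion. In Section 4 we examine three stylised examples, which show that cross-validation does not have the same accuracy and that, over a range of problems, no method can do better. Section 5 describes what remains open. All proofs are in the appendix.

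## 2 Score based model assessment

Let $y_1,y_2,\dots$ be independent observations from an unknown distribution $P$. A model consists of a prior measure $\Pi$ on a measurable space $\Theta$ and a real function $\ell(\theta,y)$. Usually $\ell(\theta,y)=\log f_\theta(y)$, but $\ell$ may be any negative loss multiplied by a learning rate, as in Bissiri et al. (2016). For a finite index set $A$, the posterior density with respect to $\Pi$ is
$$
\pi_A(\theta)\propto\exp\sum_{i\in A}\ell(\theta,y_i).
$$
We write $\langle\cdot\rangle_A$ for posterior expectation, and abbreviate $A=\{1,\dots,s\}$ to $s$. The symbol $E$ denotes expectation over the data. At each sample size $s$ under consideration, we assume that the posterior is proper and that $E\langle|\ell(\theta,y_i)|\rangle_s<\infty$ for $i=1$ and $i=s+1$. No relationship between $P$ and the model is assumed. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences.

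A user with score $S(\theta,y)$ is interested in
$$
R(\theta)=\int S(\theta,z)\,P(dz)
$$
for a posterior draw $\theta$, or in the posterior expected score $\langle R\rangle_n$, which is the target of the BPSIC.

The BPSIC extends Ando (2007), and its derivation requires a fixed dimension, a smooth score and a non-singular Hessian. For the logarithmic score, Watanabe (2010) treats singular models and extends the equivalence with cross-validation found by Stone (1977). The closest result for general scores is the posterior covariance information criterion (PCIC) of Iba and Yano (2022). This approximates leave-one-out cross-validation (LOO), where
$$
\mathrm{LOO}=\frac1n\sum_{i=1}^n\langle S(\theta,y_i)\rangle_{\{1,\dots,n\}\setminus\{i\}},
$$
$$
\mathrm{PCIC}=\frac1n\sum_{i=1}^n\Big[\langle S(\theta,y_i)\rangle_n-\mathrm{Cov}_{\pi_n}\big(S(\theta,y_i),\ell(\theta,y_i)\big)\Big].
$$
They prove that the PCIC is asymptotically unbiased under conditions on posterior moments and on the learning curve. Unbiasedness does not control the distance from the realised value of $\langle R\rangle_n$.

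A second approach bounds the gap between in-sample and future performance. A posterior draw with bounded $\ell$ is differentially private (Wang et al. (2015)), so its gap is small (Dwork et al. (2015)). Maurer et al. (2025) give recent data dependent bounds for single draws. Such bounds do not in general estimate the gap, and Gastpar et al. (2024) show that for some unstable algorithms no accurate estimate exists.

A third approach creates independence before fitting. Holdout predictive checks (Moran et al. (2024)) split the sample. Data fission (Leiner et al. (2025)) splits each observation by adding noise adapted to its distribution. Both change the posterior being assessed. We keep the original posterior and assume no form for $P$.

## 3 Retrospective test sets and information criteria

Fix an integer $k$ with $1\le k\le n/4$, and put $A=\{1,\dots,n-k\}$ and $T=\{n-k+1,\dots,n\}$.

**Selection rule.** Draw $\theta$ from the full posterior $\pi_n$. Then draw a subset $V\subset A$ of size $k$ with probability
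$$
q(V\mid\theta)\propto\pi_{A\setminus V}(\theta).\tag{1}
$$
We call $y_V=(y_i)_{i\in V}$ the **retrospective test set** for $\theta$.

The usual case deletion identity (Gelfand et al. (1992)) gives
$$
q(V\mid\theta)\propto\frac{\exp\{-\sum_{i\in V}\ell(\theta,y_i)\}}{\big\langle\exp\{-\sum_{i\in V\cup T}\ell(\cdot,y_i)\}\big\rangle_n}.
$$
The rule therefore depends only on pointwise log likelihoods under the full posterior.

Two quantities govern its performance. The first is the **influence** of an observation. With $\bar\ell_s(\theta,y)=\ell(\theta,y)-\langle\ell(\cdot,y)\rangle_s$, we define
$$
\tau_s=\max_{i\in\{1,s+1\}}\Big(E\big\langle(e^{|\bar\ell_s(\theta,y_i)|}-1)^8\big\rangle_s\Big)^{1/8}.
$$
Informally, $s\tau_s^2$ is a higher moment version of the effective number of parameters in Watanabe's criterion. The second is the sum of the training and test learning curves,
$$
u_s=E\langle\ell(\theta,y_1)\rangle_s+E\langle\ell(\theta,y_{s+1})\rangle_s .
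$$
A rapid increase in $u_s$ means that the model is improving quickly, as in the catch up effect of van Erven et al. (2012).

Starting from the data $y_A$, we can look $k$ steps forwards or $k$ steps backwards:
$$
\rho^+(\theta)=E[\pi_n(\theta)\mid y_A],\qquad
\rho^-(\theta)=\binom{n-k}{k}^{-1}\sum_{V\subset A,\ |V|=k}\pi_{A\setminus V}(\theta).
$$
The first density depends on the unknown $P$. The second is observable, being a subsampled version of the bagged posterior of Huggins and Miller (2019). Let
$$
\delta_{n,k}=E\int|\rho^+-\rho^-|\,d\Pi .
$$
In the appendix we establish the following result.

**Theorem 1** *Suppose that $\tau_s\le\tau\le1$ for $n-2k<s<n$. Then:*

*(a) Time reversal.*
$$
\delta_{n,k}^2\le 4k\,(u_n-u_{n-2k})+Ck^2\Big(\tau^6+\frac{\tau^2}{n}\Big).\tag{2}
$$

*(b) Freshness. If $z_1,\dots,z_k$ are drawn from $P$ independently of each other and of $\theta$, then the laws of $(\theta,y_V)$ and $(\theta,z_1,\dots,z_k)$ are within $\delta_{n,k}$ in total variation.*

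A model cannot catch up quickly for long. Write $\operatorname{Ave}$ for the average over $N<n\le2N$, where $N\ge4$.

**Corollary 2** *Suppose that, for $N/2\le s\le2N$, we have $\tau_s\le\tau\le1$ and $u_s$ stays in an interval of length $\Delta$. Then, for $1\le k\le N/4$,*
$$
\operatorname{Ave}\delta_{n,k}\le Ck\eta,\tag{3}
$$
*where $\eta=\tau^3+\sqrt{(\Delta+\tau^2)/N}$. If $|\ell|\le\beta\le1/3$, then (3) holds for every prior and every $P$ with $\eta=\beta^3+\sqrt{\beta/N}$.*

Averaging the test score over the choice of $V$ gives the estimate
$$
R_k(\theta)=\sum_{i\in A}w_i(\theta)S(\theta,y_i),\qquad w_i(\theta)=\frac1k\sum_{V\ni i}q(V\mid\theta).
$$
The weights are positive, sum to one and are the same for every user.

To control the expected error we combine several values of $k$, following Lepski (1991). Let $J$ be the largest integer with $4^J\le\min(1/\eta,N/4)$. For $0\le j\le J$, let $I_j$ be the closed interval with centre $R_{k_j}(\theta)$ and radius $c_j$, where
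$$
k_j=4^{J-j},\qquad c_j=2^{j+1-J}\sqrt{j+1},
$$
and let $I_{J+1}=[-1,1]$. Define $\hat R(\theta)$ as the midpoint of $I_j\cap\dots\cap I_{J+1}$, for the smallest $j$ which makes this set non-empty. We propose the **retrospective score information criterion**
$$
\mathrm{RSIC}=\langle\hat R\rangle_n,
$$
with higher values preferred.

**Theorem 3** *Let $|S|\le1$ and $\theta\sim\pi_n$. For every $x>0$,*
$$
\Pr\big(|R_k(\theta)-R(\theta)|>x/\sqrt k\big)\le2e^{-x^2/2}+\delta_{n,k}.\tag{4}
$$
*If (3) holds with $0<\eta\le1$, then*
$$
\operatorname{Ave}E\big|\mathrm{RSIC}-\langle R\rangle_n\big|\le\operatorname{Ave}E\big\langle|\hat R-R|\big\rangle_n\le C\sqrt{\eta+1/N}.
$$
*In particular, if $|\ell|\le\beta$ with $1/N\le\beta\le1/3$, both errors are at most*
$$
C\big\{\beta^{3/2}+(\beta/N)^{1/4}\big\}.\tag{5}
$$

Note that:

1. Theorem 1 involves no score. Any confidence interval, calibration test or quantile backtest which is valid on held-out data may be applied to $(\theta,y_V)$, and its error probability changes by at most $\delta_{n,k}$. Unbounded and non-differentiable scores need no modification.

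2. The corollary averages over sample sizes only. The distribution $P$ is fixed and is not drawn from the prior.

3. Two models can be compared on a common test set by applying the rule to their product, which has log likelihood $\ell_1(\theta_1,y)+\ell_2(\theta_2,y)$. Taking two copies of one model covers the Brier score and other bounded kernel scores of the posterior *predictive* distribution, since these are expectations over a pair of draws.

## 4 Examples

### 4.1 A normal model

Take the model $N_p(\theta,I)$ with a flat prior, and let $P=N_p(\mu,I)$. With $\ell=-|y-\theta|^2/2$, direct calculation gives $u_s=-p-p/s$. Also
$$
\bar\ell_s=\frac{\xi^T(y-\bar y_s)}{\sqrt s}-\frac{|\xi|^2-p}{2s},\qquad \xi=\sqrt s\,(\theta-\bar y_s)\sim N_p(0,I),
$$
so that $\tau_s\le C\sqrt{p/s}$ for $p\le cs$. Theorem 1 then yields
$$
\delta_{n,k}\le Ck\big\{\sqrt p/n+(p/n)^{3/2}\big\}.
$$

For comparison, let $V$ be chosen uniformly. The statistic $\sum_{i\in V}(y_i-\mu)^T(\theta-\mu)$ has mean $kp/n$, against zero for fresh data, and in both cases its variance is at most $3kp/n$. A uniform subset is therefore recognisable when $k\gg n/p$. Rule (1) extends the permissible size by a factor $\min(\sqrt p,\sqrt{n/p})$, which diverges whenever $1\ll p\ll n$.

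### 4.2 Comparison with cross-validation

Our next model has many unrelated modes, none of which has any predictive value. It is a version of the random energy model of Derrida (1981).

**Theorem 4** *Let $CN^{-1/2}\le\beta\le1/3$. There are a finite model with $|\ell|\le\beta$, a score with $|S|\le1$ and a distribution $P$ for which $R\equiv0$ and the following holds. At every $N<n\le2N$, with probability at least $c$, the in-sample posterior score, LOO and PCIC all exceed $c\beta$.*

Neither correction improves on the order of the uncorrected error. In contrast, (5) is $o(\beta)$ for all models as soon as $\beta\to0$ and $N\beta^3\to\infty$.

### 4.3 The limits imposed by 'catching up'

Our last model contains a succession of submodels, each of which overtakes its predecessor and is soon overtaken in turn. Like the lower bounds of Gastpar et al. (2024), it uses many nearly orthogonal candidates. The succession makes the obstruction persist across sample sizes.

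**Theorem 5** *Let $CN^{-1/2}\le\beta\le1/3$ and $\sigma=\frac14\min\{\beta,(\beta/N)^{1/4}\}$. There are a finite model with $|\ell|\le\beta$, a score with $|S|\le1$ and a random choice of $P$ such that, at every $N<n\le2N$:*

*(a) any estimate of $\langle R\rangle_n$ or of $R(\theta)$, based on the data and $\theta\sim\pi_n$, is in error by at least $c\sigma$ with probability at least $c$;*

*(b) any rule which uses the data and $\theta$ to produce $k\ge C\sigma^{-2}$ test points has total variation error, in the sense of Theorem 1(b), at least $c$ on average over $P$.*

For $N^{-1/3}\le\beta\le N^{-1/5}$, these bounds match Corollary 2 and Theorem 3. In the worst case over models, scores and distributions, and on average over $n$, the largest attainable test set has size of order $\sqrt{N/\beta}$ and the minimax error has order $(\beta/N)^{1/4}$.

There is also a sharp threshold. Suppose that $\beta\to0$ and $N\beta^2\to\infty$. Then the double use of the data can be corrected with error $o(\beta)$, uniformly over models and on average over $n$, **if and only if $N\beta^3\to\infty$**.

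Both examples can be written as ordinary misspecified likelihood models. On the finite sample space, take $f_\theta(y)$ to be a small fixed multiple of $e^{\ell(\theta,y)}$, and put the remaining mass on an extra outcome which never occurs.

## 5 Discussion

We have shown that a posterior draw can be assessed, under any score, on data which were used to produce it. The reason is that adding a fresh observation favours parameters with a high test log likelihood, while deleting an old one favours those with a low training log likelihood. To second order, the two effects differ through the posterior variation in the sum of these quantities. That variance is essentially the rate at which $u_s$ increases, so it must usually be small.

Several questions are not settled here. Our bounds do not match for $\beta\gg N^{-1/5}$. In particular, we have not determined whether arbitrarily large test sets exist when $\beta$ is fixed, so that the influence of an observation does not vanish.

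The results concern exact posterior expectations. Rule (1) can be approximated from stored draws, but we have not analysed the Monte Carlo cost, and the importance weights may be highly variable when $k\tau^2$ is large.

Finally, the test set is fresh relative to the draw for which it was selected. It is not independent of the whole posterior. Several draws which are to be tested together should be treated as a single draw from the product model.

## Appendix: Proofs of Theorems

### A.1 Notation and one step estimates

Fix $s\ge2$ with $\tau_s\le\tau\le1$, and write $\bar\ell=\bar\ell_s$. For a function $h$ of an observation, let $Ph=\int h\,dP$ and $P_sh=s^{-1}\sum_{i\le s}h(y_i)$, with all other arguments held fixed. For a function $X$ of the data and of one or two independent draws from $\pi_s$, let $\|X\|_p=(E\langle|X|^p\rangle_s)^{1/p}$. Define
$$
r^\pm(\theta,y)=\frac{e^{\pm\bar\ell(\theta,y)}}{\langle e^{\pm\bar\ell(\cdot,y)}\rangle_s},\qquad d_s(\theta)=Pr^+-P_sr^-.
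$$
Multiplying $\pi_s$ by $r^+(\cdot,y)$ adds the observation $y$, and multiplying it by $r^-(\cdot,y_i)$ deletes $y_i$. Thus $d_s$ measures the failure of time reversal over one step, and $\langle d_s\rangle_s=0$.

**Lemma 6** *At $y=y_i$, for any $i\le s+1$, we have $\|r^\pm-1\|_8\le2\tau$ and*
$$
r^\pm=1\pm\bar\ell+\tfrac12\big(\bar\ell^2-\langle\bar\ell^2\rangle_s\big)+\kappa^\pm,\qquad\|\kappa^\pm\|_2\le2\tau^3.
$$

**Proof.** Condition on the data. Put $x=\pm\bar\ell$, $r=r^\pm$, $a=e^{|x|}-1$, $\lambda=\langle a^8\rangle_s^{1/8}$ and $z=\langle e^x\rangle_s$. Since $\langle x\rangle_s=0$, we have $z\ge1$, and hence
$$
|r-1|\le|e^x-z|\le a+\langle a\rangle_s.\tag{6}
$$
This gives the first claim.

Let $b=e^x-1-x-x^2/2$. Comparison of power series shows that $|e^x-1-x|\le a^2/2$ and $|b|\le a^3/6$. In particular $z-1\le\lambda^2/2$. The identity $r-1=(e^x-z)-(r-1)(z-1)$ gives
$$
\kappa^\pm=b-\langle b\rangle_s-(r-1)(z-1).
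$$
Its posterior $L^2$ norm is at most $\lambda^3/6+\lambda^3$. Finally, $E\lambda^6\le\tau^6$. ■

The next lemma shows that second moments are almost the same in and out of sample. It uses a leave-one-out argument of the kind found in Bousquet and Elisseeff (2002).

**Lemma 7** $\ \big\|(P-P_s)(\bar\ell^2-\langle\bar\ell^2\rangle_s)\big\|_2^2\le C(\tau^6+\tau^4/s)$.

**Proof.** For independent draws $\theta,\theta'$, put
$$
h(y)=\{\ell(\theta,y)-\ell(\theta',y)\}^2,\qquad\tilde h=h-Ph,\qquad X=P_s\tilde h.
$$
Averaging $h$ over $\theta'$ and then centring in $\theta$ gives $\bar\ell^2-\langle\bar\ell^2\rangle_s$. Both operations are contractions in $L^2$, so it suffices to bound $\|X\|_2$. By the definition of $\tau_s$ and Jensen's inequality, $\|\tilde h(y_i)\|_4\le8\tau^2$.

By exchangeability, $\|X\|_2^2=E\langle X\tilde h(y_s)\rangle_s$. Write $X=X'+\tilde h(y_s)/s$, where $X'$ depends only on $\theta,\theta',y_1,\dots,y_{s-1}$. Let $w=r^-(\theta,y_s)\,r^-(\theta',y_s)$. Lemma 6 gives $\|w-1\|_4\le4\tau+4\tau^2\le8\tau$.

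Draws from $\pi_{s-1}$ are independent of $y_s$, and $P\tilde h=0$. Therefore
$$
E\langle X'\tilde h(y_s)\,w\rangle_s=E\langle X'\tilde h(y_s)\rangle_{s-1}=0.
$$
Subtracting this and applying Hölder's inequality,
$$
\|X\|_2^2\le\frac{64\tau^4}{s}+\|X'\|_2\,\|\tilde h(y_s)\|_4\,\|1-w\|_4\le\frac{64\tau^4}{s}+64\tau^3\Big(\|X\|_2+\frac{8\tau^2}{s}\Big).
$$
Solving this quadratic inequality proves the lemma. ■

The key estimate is an analogue of Fisher's fundamental theorem of natural selection, with the sum of the training and test log likelihoods in the role of fitness. The connection between Bayesian updating and selection is discussed by Shalizi (2009).

**Lemma 8** $\ \|d_s\|_2^2\le2(u_{s+1}-u_{s-1})+C(\tau^6+\tau^2/s)$.

**Proof.** Let $m(\theta)=(P+P_s)\ell(\theta,\cdot)$. By Lemmas 6 and 7,
$$
d_s=m-\langle m\rangle_s+\zeta,\qquad\|\zeta\|_2^2\le C(\tau^6+\tau^4/s).
$$
Since $\langle d_s\rangle_s=0$,
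$$
\|d_s\|_2^2=E\langle md_s\rangle_s+E\langle\zeta d_s\rangle_s\le E\langle md_s\rangle_s+\tfrac12\|\zeta\|_2^2+\tfrac12\|d_s\|_2^2 .
$$
The norm $\|d_s\|_2$ is finite by Lemma 6, so
$$
\|d_s\|_2^2\le2E\langle md_s\rangle_s+\|\zeta\|_2^2.\tag{7}
$$

The function $m$ is symmetric in $y_1,\dots,y_s$ and does not involve $y_{s+1}$. It follows that
$$
E\langle m\,Pr^+\rangle_s=E\langle m\rangle_{s+1}=u_{s+1},\qquad
E\langle m\,P_sr^-\rangle_s=E\langle m\rangle_{s-1}=u_{s-1}-\frac Ds,
$$
where $D=E\langle\ell(\theta,y_1)-\ell(\theta,y_s)\rangle_{s-1}$. Using $E\langle\ell(\theta,y_1)\rangle_s=E\langle\ell(\theta,y_s)\rangle_s$, we find that
$$
D=E\big\langle\{\bar\ell(\theta,y_1)-\bar\ell(\theta,y_s)\}\{r^-(\theta,y_s)-1\}\big\rangle_s\le4\tau^2.
$$
Hence $E\langle md_s\rangle_s\le u_{s+1}-u_{s-1}+4\tau^2/s$, and we substitute this in (7). ■

### A.2 Proof of Theorem 1

We replace deletions by additions one at a time, in the manner of Lindeberg. Every intermediate data set is itself an independent sample from $P$, so Lemma 8 applies to it.

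**Interpolating between deletion and addition**

Let $\phi=\operatorname{sign}(\rho^+-\rho^-)$. This is a function of $\theta$ and $y_A$ which is symmetric in $y_A$. For $0\le j\le k$, put
$$
A_j=\{1,\dots,n-2k+j\}\cup\{n-k+1,\dots,n-k+j\}.
$$
Then $E\langle\phi\rangle_{A_k}=E\int\phi\rho^+d\Pi$ and, by symmetry, $E\langle\phi\rangle_{A_0}=E\int\phi\rho^-d\Pi$. Thus
$$
\delta_{n,k}=\sum_{j=0}^{k-1}\big(E\langle\phi\rangle_{A_{j+1}}-E\langle\phi\rangle_{A_j}\big).\tag{8}
$$

**Bounding one term**

Let $B=A_j\cup\{n-2k+j+1\}$, which has size $s_j=n-2k+2j+1$. Define $r^\pm$ relative to $\pi_B$, and write $P_B$ and $P_{B\cap A}$ for the empirical averages over these index sets.

The set $A_{j+1}$ is obtained from $B$ by adding an index outside $A\cup B$. The corresponding observation is independent of both $\phi$ and $\pi_B$, so
$$
E\langle\phi\rangle_{A_{j+1}}=E\langle\phi\,Pr^+\rangle_B .
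$$
The set $A_j$ is obtained from $B$ by deleting an index in $B\cap A$. Permuting the observations in $B\cap A$ changes neither $\phi$ nor $\pi_B$, so
$$
E\langle\phi\rangle_{A_j}=E\langle\phi\,P_{B\cap A}r^-\rangle_B .
$$
As $|\phi|\le1$, the $j$th term of (8) is at most
$$
\|d_{s_j}\|_2+E\big\langle|(P_B-P_{B\cap A})r^-|\big\rangle_B .
$$

Under the joint law of the data and $\theta\sim\pi_B$, the variables $r^-(\theta,y_i)-1$, $i\in B$, are exchangeable, with second moments at most $4\tau^2$. In the last expectation we may therefore replace $B\cap A$ by a uniformly chosen subset of $B$ of the same size, which is at least $n/2$. The variance formula for sampling without replacement bounds this expectation by $\sqrt{8\tau^2/n}$.

**Summing the terms**

By the Cauchy–Schwarz inequality,
$$
\delta_{n,k}^2\le2k\sum_{j=0}^{k-1}\|d_{s_j}\|_2^2+\frac{16k^2\tau^2}{n}.
$$
We apply Lemma 8, noting that $s_j\ge n/2$. The sizes $s_j$ increase in steps of two, so the differences $u_{s_j+1}-u_{s_j-1}$ sum to $u_n-u_{n-2k}$. This proves (a).

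**Comparison with a genuine test set**

Consider a *holdout experiment* in which $V$ is first chosen uniformly among the subsets of $A$ of size $k$, and $\theta$ is then drawn from $\pi_{A\setminus V}$. In this experiment $y_V$ has law $P^k$ and is independent of $\theta$. Given $y_A$, the draw has density $\rho^-$. By Bayes' theorem, the law of $V$ given $(y_A,\theta)$ is (1).

In the actual experiment, $\theta$ has density $\rho^+$ given $y_A$, and the law of $V$ given $(y_A,\theta)$ is again (1). The two laws of $(y_A,\theta,V)$ are therefore at total variation distance $\delta_{n,k}/2$. Replacing the holdout marginal law of $\theta$ by its actual marginal law costs at most a further $\delta_{n,k}/2$. This proves (b). ■

### A.3 Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2.** We have
$$
\sum_{n=N+1}^{2N}(u_n-u_{n-2k})=\sum_{i=0}^{2k-1}(u_{2N-i}-u_{N-i})\le2k\Delta.
$$
Averaging (2) and applying Jensen's inequality gives (3). If $|\ell|\le\beta\le1/3$, then $\tau_s\le e^{2\beta}-1\le3\beta\le1$, and we may take $\Delta=4\beta$. ■

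**Proof of Theorem 3.** In the holdout experiment, $R_k(\theta)$ is the conditional expectation of $k^{-1}\sum_{i\in V}S(\theta,y_i)$ given $(y_A,\theta)$. By Jensen's inequality and Hoeffding's lemma, $\exp\{t(R_k(\theta)-R(\theta))\}$ has expectation at most $e^{t^2/(2k)}$ in that experiment, for every real $t$. Chernoff's bound and the total variation comparison in Section A.2 give (4).

Now take $n$ to be uniform on $N<n\le2N$. Since $k_j\eta\le4^{-j}$, (3) and (4) imply that
$$
\Pr\{R(\theta)\notin I_j\}\le2e^{-2(j+1)}+Ck_j\eta\le C4^{-j},\qquad0\le j\le J.
$$
The interval $I_{J+1}$ always contains $R(\theta)$, and its radius is less than $c_{J+1}=4\sqrt{J+2}$.

Let $j^*$ be the smallest $j$ for which $R(\theta)\in I_j\cap\dots\cap I_{J+1}$. Both $R(\theta)$ and $\hat R(\theta)$ lie in $I_{j^*}$, so they differ by at most $2c_{j^*}$. The event $j^*=j+1$ implies that $R(\theta)\notin I_j$. The expected error is therefore at most
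$$
2c_0+C\sum_{j=0}^Jc_{j+1}4^{-j}\le C2^{-J}\le C\sqrt{\eta+1/N}.
$$
The bound for the RSIC follows by Jensen's inequality. For (5), take $\eta=\beta^3+\sqrt{\beta/N}$, which lies between $1/N$ and $1$. ■

### A.4 Proofs of Theorems 4 and 5

Let $Q_h$ be the law on $\{-1,1\}$ with mass function $e^{hx}/(2\cosh h)$ and mean $\tanh h$. Write $K(a,h)$ for the Kullback–Leibler divergence $KL(Q_a,Q_h)$. Since $(\log\cosh)''\le1$, we have $K(a,h)\le(a-h)^2/2$.

**Lemma 9** *Let $N\ge C$, $N^{-1/2}\le\sigma\le1/3$ and $N<n\le2N$. Let $0\le h<a\le\sigma/2$, with $\alpha=(a-h)/\sigma\in[1/4,1/2]$. For $x_1,\dots,x_n$ drawn independently from $Q_h$, put*
$$
U=\sigma\sum_{i=1}^n(x_i-\tanh a),\qquad\nu=\sigma\sqrt N\,e^{nK(a,h)}.
$$
*Then:*

*(i) $dQ_h^n/dQ_a^n=\exp\{-\alpha U-nK(a,h)\}$;*

*(ii) $\nu\,E\min(1,e^{U-b})\le Ce^{-b/4}$ for $b\ge0$;*

*(iii) $\nu\Pr(b\le U\le b+1)\ge ce^{-b}$ for $0\le b\le\sigma\sqrt N-1$.*

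**Proof.** Part (i) is a direct calculation. The variable $U$ lies on a lattice of spacing $2\sigma$. By Stirling's formula for binomial probabilities, each lattice point $v$ has $Q_a^n$-probability at most $C/\sqrt N$, and at least $c/\sqrt N$ if $|v|\le\sigma\sqrt N$.

By (i), $\nu\Pr(U=v)$ is therefore at most $C\sigma e^{-\alpha v}$ for all $v$, and at least $c\sigma e^{-\alpha v}$ in the stated range. Summing the geometric series over $v\ge b$ and $v<b$ gives (ii). The interval $[b,b+1]$ contains at least $1/(4\sigma)$ lattice points, which gives (iii). ■

In both constructions $\Theta$ is finite, an observation is a vector $y=(y^\theta)_{\theta\in\Theta}\in\{-1,1\}^\Theta$, and $S(\theta,y)=y^\theta$. For non-negative weights with sum $Z=\sum_\theta W_\theta$, we use the inequality
$$
\Pr(Z\ge e^b)\le\sum_\theta E\min(1,W_\theta e^{-b}).\tag{9}
$$
The hypothesis $CN^{-1/2}\le\beta\le1/3$ allows us to assume that $N$, $\beta\sqrt N$ and $\beta N$ exceed any fixed constant.

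**Proof of Theorem 4.** Let $\Theta$ have $M=\lceil\beta\sqrt N e^{NK(\beta/2,0)}\rceil$ points. Let $\Pi$ and $P$ be uniform, and let $\ell(\theta,y)=\beta y^\theta$. Then $R\equiv0$.

Since $K(a,0)=\int_0^ax\operatorname{sech}^2x\,dx$, we have $2K(\beta/4,0)\le K(\beta/2,0)$. For each $n$ there is consequently an $a\in[\beta/4,\beta/2]$ with $nK(a,0)=NK(\beta/2,0)$. We apply Lemma 9 to each coordinate, with $\sigma=\beta$ and $h=0$, so that $\nu\le M\le2\nu$. The resulting variables $U_\theta$ are independent. The posterior mass of $\theta$ is $e^{U_\theta}/Z$, where $Z=\sum_\theta e^{U_\theta}$.

By (9) and Lemma 9(ii), there is an absolute constant $b\ge0$ with $\Pr(Z\ge e^b)\le1/2$. Fix $0<\epsilon<1$, put $b'=b+\log(1/\epsilon)$, and suppose that $\beta\sqrt N\ge b'+1$. The events
$$
F_\theta=\Big\{b'\le U_\theta\le b'+1,\ \ \sum_{\theta'\ne\theta}e^{U_{\theta'}}<e^b\Big\}
$$
are disjoint. By independence and Lemma 9(iii), their union has probability at least $ce^{-b'}$.

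On this union, one point carries posterior mass at least $1-\epsilon$. The posterior entropy $H$ is then at most $\log2+\epsilon\log M$. Moreover $\langle U_\theta\rangle_n=\log Z-H\ge-H$ and $\log M\le C\beta^2N$. The in-sample score therefore satisfies
$$
\langle P_nS\rangle_n=\tanh a+\frac{\langle U_\theta\rangle_n}{\beta n}\ge\beta\Big(\frac15-C\epsilon-\frac1{\beta^2N}\Big).
$$

On the same event, $\langle|\bar\ell_n(\theta,y_i)|\rangle_n\le4\epsilon\beta$ for every $i$. This bounds each covariance in the PCIC. By (6), it also shows that deleting $y_i$ changes $\langle S(\theta,y_i)\rangle_n$ by at most $C\epsilon\beta$. Choosing $\epsilon$ to be a small absolute constant, and then $\beta\sqrt N$ sufficiently large, completes the proof. ■

**Proof of Theorem 5.**

*The model.* Let $a=\sigma/2$. For $h\in\{0,\sigma/4\}$, write $K_h=K(a,h)\le\sigma^2$. For $0\le j\le\lfloor N\sigma^2\rfloor$, put
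$$
n_j=N+j\sigma^{-2},\qquad\nu_{j,h}=\big\lceil\sigma\sqrt N\,e^{n_jK_h}\big\rceil.
$$
The space $\Theta$ is a union of disjoint groups, the $j$th having $\nu_{j,0}+\nu_{j,\sigma/4}$ points. For $\theta$ in group $j$, define
$$
\ell(\theta,y)=\sigma(y^\theta-\tanh a)+2\sigma^4(n_j-N),\qquad\Pi(\theta)\propto e^{-\sigma^4n_j^2}.
$$
Then $|\ell|\le2\sigma+2\sigma^4N\le\beta$.

To choose $P$, give each $\theta$ in group $j$ an independent hidden type $h(\theta)\in\{0,\sigma/4\}$, with probabilities proportional to $\nu_{j,h}$. Let $P=\bigotimes_\theta Q_{h(\theta)}$, so that $R(\theta)=\tanh h(\theta)$. Probabilities below include this random choice.

*The posterior.* Fix $n$, and let $U_\theta$ be the variable of Lemma 9 for coordinate $\theta$. Put $z_j=\sigma^2(n-n_j)$. These numbers have unit spacing, and one of them, $z_{j_0}$, lies in $[0,1]$. Completing the square shows that the posterior mass of a point in group $j$ is $W_\theta/Z$, where
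$$
W_\theta=e^{U_\theta-z_j^2},\qquad Z=\sum_\theta W_\theta.
$$
Since $\sigma\sqrt N\ge1$ and $K_h\le\sigma^2$,
$$
e^{-|z_j|}\le\frac{\nu_{j,h}}{\sigma\sqrt N\,e^{nK_h}}\le2e^{|z_j|}.\tag{10}
$$
The expected number of points of type $h$ in group $j$ is $\nu_{j,h}$. Hence (9), (10) and Lemma 9(ii) give, for $b\ge0$,
$$
\Pr(Z\ge e^b)\le C\sum_je^{|z_j|-(b+z_j^2)/4}\le Ce^{-b/4}.
$$

By (10) and Lemma 9(iii), the expected number of points of group $j_0$ with $0\le U_\theta\le1$ is at least $c$. The variables $U_\theta$ are independent, so such a point exists with probability at least $1-e^{-c}$. Take $b$ to be a large absolute constant. We obtain an event $F$, determined by the data and of probability at least $c$, on which such a point $\theta_0$ exists and $Z<e^b$. On $F$, the posterior mass of $\theta_0$ is at least $e^{-1-b}$.

*The remaining uncertainty.* Given the data, the hidden types are independent. By Lemma 9(i), the conditional probability that $\theta_0$ has type $h$ is proportional to
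$$
\nu_{j_0,h}\exp\{-(a-h)U_{\theta_0}/\sigma-nK_h\}.
$$
By (10), on $F$ each of the two types has conditional probability at least $c$. They give values of $R(\theta_0)$ which differ by $\tanh(\sigma/4)\ge\sigma/5$.

Condition further on all the other types. Then $\langle R\rangle_n$ takes two values at least $c\sigma$ apart, each with probability at least $c$. The posterior draw is independent of the types given the data, and on $F$ it equals $\theta_0$ with probability at least $e^{-1-b}$. Both claims in (a) follow.

For (b), let $c_0$ be the constant in (a), and suppose that a rule produces $k$ points with average total variation error $\epsilon$. Estimate $R(\theta)$ by the mean score on these points. By Chebyshev's inequality, this estimate is in error by $c_0\sigma$ or more with probability at most $\epsilon+1/(kc_0^2\sigma^2)$. Part (a) now gives $\epsilon\ge c_0/2$ whenever $k\ge2c_0^{-3}\sigma^{-2}$. ■
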